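# Mixed fractional packing and covering with fewer oracle calls and linear overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of finding a point $x$ in a convex set $B$ with $f(x)\le(1+\epsilon)\mathbf 1$ and $g(x)\ge(1-\epsilon)\mathbf 1$. Here $f$ consists of $M$ nonnegative convex functions, $g$ consists of $M$ nonnegative concave functions, and $B$ is given by a Lagrangian oracle. Earlier width-independent algorithms with nearly linear overhead per call have bounds of at least $M\epsilon^{-2}$ calls. We give a randomized algorithm that never errs and makes $O(M\ln(2/\epsilon)+M^{0.98}\epsilon^{-2})$ calls in expectation. Its expected amortized overhead is $O(M)$ real arithmetic operations per call. For $\epsilon\ge M^{-1/100}$ this gives $O(M\ln(2/\epsilon))$ calls and total overhead $O(M^2\ln(2/\epsilon))$. That number of calls is optimal for algorithms that form convex combinations of the answers of a feasibility oracle.

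**Keywords:** Convex optimization, price-directive decomposition, oracle complexity.

## 1 Introduction

Let $B$ be a nonempty convex compact set. Let $f,g:B\to\mathbb R_+^M$ be continuous, with convex and concave components respectively, and let $\epsilon\in(0,1)$. The mixed packing and covering problem $(MPC_\epsilon)$ asks for a point $x\in B$ with
$$f(x)\le(1+\epsilon)\mathbf 1,\qquad g(x)\ge(1-\epsilon)\mathbf 1,$$
or for the correct conclusion that no $x\in B$ has $f(x)\le\mathbf 1$ and $g(x)\ge\mathbf 1$. The set $B$ is accessed through a block solver. An algorithm has two costs: the number of calls to this solver, and the remaining arithmetic, called the coordination overhead.

For pure packing and pure covering, Grigoriadis et al. [10, 11] obtained $O(M(\epsilon^{-2}+\ln M))$ calls. For the mixed problem, the bounds of Plotkin, Shmoys and Tardos [18] depend on the width of the instance, as do the recent bounds of Kolmogorov [15] for many blocks. Young [21] asked for a width-independent method. Jansen [12] gave one with $O(M\epsilon^{-2}\ln(M\epsilon^{-1}))$ calls and overhead $O(M\ln(M\epsilon^{-1}))$ per call. Khandekar [14] obtained $O(M\epsilon^{-2}\ln M)$ calls. Diedrich and Jansen [9] obtained $O(M(\ln M+\epsilon^{-2}\ln\epsilon^{-1}))$ calls, with a solver that has to satisfy only one inequality.

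Cutting plane methods [3, 20] depend logarithmically on the accuracy, but their steps are expensive. The fastest ones, by Jiang, Lee, Song and Wong [13] and by Obozov and Gasnikov [17], spend time quadratic in the dimension on each step. Applied to the price vectors, they trade the factor $\epsilon^{-2}$ in the number of calls for a factor $M$ in the overhead. Faster algorithms are known for pure linear problems with an explicit matrix or with matrix-vector products [8, 16], but they need that stronger access.

**New result.** We show that for $\epsilon\ge M^{-1/100}$ this trade is unnecessary, and that for smaller $\epsilon$ a polynomial factor can still be saved with linear overhead. We use a Lagrangian block solver of the kind introduced in [9]:

$LBS(p,q,t)$: given $p,q\in\mathbb R_+^M$, report correctly that the instance is infeasible, or return $x\in B$ and the values $f(x),g(x)$ such that
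$$\frac{p^Tf(x)}{1+t}-(1+t)\,q^Tg(x)\le \mathbf 1^Tp-\mathbf 1^Tq. \tag{1}$$

One call to either oracle of [12] implements $LBS$. Indeed, on a feasible instance both return $x$ with $p^Tf(x)\le(1+t)\mathbf 1^Tp$ and $q^Tg(x)\ge\mathbf 1^Tq/(1+t)$. We call a solver that guarantees just these two inequalities a *feasibility oracle*. Minimizing $p^Tf-q^Tg$ over $B$ also implements $LBS$.

The solver may choose its answers adversarially, knowing all earlier random choices. Arithmetic operations on reals, comparisons, square roots and uniform random numbers have unit cost. The output is a list of coefficients for a convex combination of the returned points.

**THEOREM 1** *There is a randomized algorithm that solves $(MPC_\epsilon)$ without error for every $\epsilon\in(0,1)$. Its expected number of calls to $LBS(p,q,\epsilon/3)$ is $O(N)$ and its expected total overhead is $O(MN)$, where*
$$N=M\ln(2/\epsilon)+M^{0.98}\epsilon^{-2}.$$
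*In particular, for $\epsilon\ge M^{-1/100}$ it uses $O(M\ln(2/\epsilon))$ calls and $O(M^2\ln(2/\epsilon))$ operations in expectation.*

For $\epsilon\ge M^{-1/100}$ and a feasibility oracle, the number of calls is optimal among algorithms that combine the returned points (Lemma 15). The overhead then has the same order as the cost of writing the prices and reading the answers. The same framework gives a deterministic by-product, with costs of the kind familiar from cutting plane methods.

**THEOREM 2** *For every $\epsilon\in(0,1)$, the problem $(MPC_\epsilon)$ can be solved deterministically with $O(M\ln(2/\epsilon))$ calls to $LBS(p,q,\epsilon/3)$ and amortized overhead $O(M^2\ln(2/\epsilon))$ per call.*

**Main ideas.** We first turn the block solver into an oracle for a vector balancing problem. When a new vector arrives, we cancel most of it by adjusting the coefficients of earlier vectors. This permits long steps, and a determinant argument bounds the number of short ones. However, each adjustment requires the solution of a dense linear system.

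The key to linear overhead is that nonnegativity lets us steer the oracle. By perturbing the prices, we can force its answer to be tiny on any small set of coordinates. We use this to collect a batch of answers whose effects on the linear system are almost disjoint. One solve with a sparse model of the system then serves the whole batch. To decide which coordinates to block, we use a table of the large entries of an inverse matrix. The table is rarely recomputed, since we can also block the coordinates on which it is out of date.

Several ingredients come from earlier work. Determinant arguments of this type appear in [5, 17, 20]. Constraints whose slack has moved are dropped in [3], and [17] keeps a linear term for each dropped constraint, much as we keep its coefficient. Raising the weights of overloaded rows is related to the width reduction of [6]. We find large entries by the bit tests of [7]; such sketches are used for linear programming in [4]. We also use multiplicative weights [2].

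## 2 Price vectors and potential function

Vectors are compared componentwise, and $|a|$ is the vector of absolute values. The norm $\|\cdot\|$ is the Euclidean or spectral norm.

### 2.1 Price vectors

A *balancing oracle* in dimension $m$ receives $v\in\mathbb R^m$ and a nonzero $\omega\in\mathbb R^m_+$. It returns $a\in\mathbb R^m$ with
$$v^Ta\le0,\qquad \omega^T|a|\le\|\omega\|_1. \tag{2}$$
The *balancing problem with accuracy $\gamma$* is to find a convex combination $\bar a$ of answers with $\|\bar a\|_\infty\le\gamma$.

**LEMMA 3** *The problem $(MPC_\epsilon)$ reduces to the balancing problem with $m=2M$ and $\gamma=\epsilon/15$. Each query costs one call to $LBS(p,q,\epsilon/3)$ and $O(m)$ operations.*

*Proof.* Let $t=\epsilon/3$ and $\sigma=t/4$, and put
$$\rho(x)=\bigl(f(x)/(1+t)-\mathbf 1,\ \mathbf 1-(1+t)g(x)\bigr).$$
The components of $\rho$ are convex, and $\rho(x)\le t\mathbf 1$ implies that $x$ solves $(MPC_\epsilon)$. We have $\rho_i\ge-1$ on packing coordinates and $\rho_i\le1$ on covering coordinates.

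Scale the query so that $\|v\|_1=1$ and $\|\omega\|_1=\sigma$; if $v=0$, replace it by any unit coordinate vector. Define the prices $\pi=(p,q)$ by $\pi_i=(v_i+\omega_i)_+$ on packing coordinates and $\pi_i=(v_i-\omega_i)_+$ on covering coordinates. If the solver reports infeasibility, we stop. Otherwise (1) gives a point $x$ with $\pi^T\rho(x)\le0$. (If $\pi=0$, the answer to any prices will do.)

Let $r_i=\rho_i(x)$ if $\pi_i>0$. If $\pi_i=0$, let $r_i=\max(\rho_i(x),0)$ on a packing coordinate and $r_i=1$ on a covering coordinate. Then $r\ge\rho(x)$, and
$$v_ir_i+\omega_i|r_i|\le\pi_i\rho_i(x)+2\omega_i .$$
For $\pi_i>0$ this follows from $|r_i|\le2+r_i$ (packing) or $|r_i|\le2-r_i$ (covering). For $\pi_i=0$ the left side is at most $0$ or $2\omega_i$, respectively. Summing gives $v^Tr\le\sigma(2-D)$, where $D=\omega^T|r|/\sigma$. We answer
$$a=\frac45\left(\frac{r-t\,\mathrm{sgn}(v)}{2+D}+\sigma\mathbf 1\right).$$
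Since $v^T(r-t\,\mathrm{sgn}(v))\le-\sigma(2+D)$, we have $v^Ta\le0$. Also $\omega^T|a|\le\frac45(1+\sigma)\sigma\le\sigma$, so (2) holds.

Moreover, $a\ge\lambda(\rho(x)-t\mathbf 1)+\gamma\mathbf 1$ with $\lambda=4/(5(2+D))>0$. Thus $\sum_j\mu_ja_j\le\gamma\mathbf 1$ for a convex combination implies $\sum_j\mu_j\lambda_j(\rho(x_j)-t\mathbf 1)\le0$. By convexity, the combination of the points $x_j$ with coefficients proportional to $\mu_j\lambda_j$ solves $(MPC_\epsilon)$. ∎

### 2.2 Potential function

From here to the end of Section 4.1, *answers are divided by $m$*. The goal thus becomes $\|\bar a\|_\infty\le\gamma/m$, where $\gamma\in(0,1)$.

The algorithm works in rounds of $b\le m$ calls. Let $K$ be a sufficiently large absolute constant, and let $T$ be the least multiple of $b$ with $T\ge Km\ln(2/\gamma)$. Put
$$R=\sqrt{T/m},\qquad Y=1/\gamma,\qquad\alpha=1/20.$$
We also use a parameter $\kappa$ that satisfies, for another large absolute constant $K'$,
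$$\kappa\ge K'\,Y(\ln m+R^2)\ln^4(2m). \tag{3}$$

The $j$-th answer $a_j$ receives a *step length* $y_j\in(0,Y]$. The vector $y_ja_j$ becomes column $j$ of an $m\times T$ matrix $U$, whose future columns are zero. A column is *short* if $y_j<Y$. Each column has a *correction* $c_j$, which can change only while $j$ belongs to the set $A$ of *active* columns. The *load* is
$$\ell=U(\mathbf 1+c).$$

Each row $i$ has a *level* $k_i\in\{0,1,\dots\}$, a weight $w_i=4^{k_i}$ and an *offset* $o_i$. Let $W=\mathrm{diag}(w)$ and $z=W^{1/2}(\ell-o)$. The potential function is
$$\Phi=\|z\|^2+\sum_{j\in A}c_j^2 .$$
Let $U_A$ be $U$ with its inactive columns replaced by zero, and put
$$S=W^{1/2}U_A,\qquad P=(I+SS^T)^{-1},\qquad\theta(k)=\frac{R\,2^k}{(k+1)^2}.$$
Note that $\theta(k)\ge4R/9\ge1$.

The second argument of each query is
$$\omega=\mathbf 1+\frac{m\,w}{\|w\|_1}+\frac{m\,\psi}{\|\psi\|_1}+\frac{m}{|Z|}\mathbf 1_Z . \tag{4}$$
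Here $\psi_i$ is the product of $1+|(a_j)_i|$ over all earlier answers, and $Z$ is a set of *blocked* rows. The last term is omitted if $Z$ is empty.

**LEMMA 4** *Every answer $a$ satisfies*
$$\|a\|_1\le4,\qquad w^T|a|\le4\|w\|_1/m,\qquad\sum_{i\in Z}|a_i|\le4|Z|/m.$$
*Every row of $U$ satisfies $\sum_j|U_{ij}|\le2.5\,Y(\ln m+4R^2)$.*

*Proof.* By (2) and the division by $m$, we have $\omega^T|a|\le4$. This gives the first three bounds. It also shows that each call multiplies $\|\psi\|_1$ by at most $1+4/m$. Hence $\ln\psi_i\le\ln m+4R^2$. Now use $\ln(1+x)\ge0.4x$ on $[0,4]$. ∎

## 3 The approximation algorithm

The algorithm for the balancing problem is as follows.

**(1)** Set $U$, $c$, $o$ and all levels to zero, and set $A:=\emptyset$.

**(2)** Repeat $T/b$ times:

- **(2.1)** Choose a vector $\tilde v\in\mathbb R^m$ and a linear map $C:\mathbb R^m\to\mathbb R^T$ whose values vanish outside $A$.
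- **(2.2)** For $s=1,\dots,b$, choose $Z$ and query $(W^{1/2}\tilde v,\omega)$, obtaining $a_s$.
- **(2.3)** Choose step lengths $y_s$ and put $h_s=y_sW^{1/2}a_s$. Set $c:=c+C\sum_sh_s$. Append the vectors $y_sa_s$ to $U$ as active columns with correction $0$.
- **(2.4)** *Retire* (remove from $A$) every active column with $|c_j|>1/4$.
- **(2.5)** Compute an estimate $\tilde z$ of $z$. *Promote* every row with $|\tilde z_i|>2\theta(k_i)$: compute $\ell_i$ exactly, set $o_i:=\ell_i$, and increase $k_i$ by one.
- **(2.6)** Retire every active column with $\sum_iw_i|U_{ij}|>\kappa$.

**(3)** Return the combination of the answers with coefficients proportional to $(1+c_j)y_j$.

Within a round, the indices $r,s$ refer to its $b$ new columns. The matrices $U,W,S,P$ are those at the start of the round unless stated otherwise. Define
$$Lh=(h+SCh,\ Ch),\qquad v=L^T(z,c)=z+C^T(S^Tz+c). \tag{5}$$
For $h=\sum_sh_s$, step (2.3) adds $Lh$ to $(z,c)$. It therefore changes the potential by
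$$2v^Th+\|Lh\|^2. \tag{6}$$
By (2), each $h_s$ satisfies $\tilde v^Th_s\le0$.

### 3.1 Good rounds

Call a round *good* if it satisfies the following conditions.

- **(G1)** Step (2.3) increases $\Phi$ by at most $b/64$.
- **(G2)** Step (2.3) changes each $c_j$ by at most $1/4$ and each $\ell_i$ by at most $R/(k_i+1)^2$.
- **(G3)** The matrix $(h_r^TPh_s)$, indexed by the short columns of the round, is $\succeq I/4000$.
- **(G4)** In step (2.5), $\|\tilde z-z\|_\infty\le1$.

**LEMMA 5** *As long as all rounds are good, the following hold.*

*(a) There are at most $m$ promotions. All levels are $O(\ln(2m))$, and $\|w\|_1=O(m\ln^4(2m))$.*

*(b) At most $T/2$ columns are retired. Also $\|c\|_\infty\le1/2$ and $\|\ell\|_\infty\le7R$.*

*(c) Every row and column of $|U|$ has sum at most $\kappa$. At the start of a round, $|z_i|\le3R\sqrt{w_i}$ for all $i$, $\sum_iw_i|U_{ij}|\le\kappa$ for all $j\in A$, and $\|S\|\le\kappa$. Every answer $a$ satisfies $4Y\le\kappa$ and $Yw^T|a|\le\kappa$.*

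*Proof.* The potential starts at zero and is nonnegative. Only step (2.3) increases it, by at most $T/64$ in total. A promotion from level $k$ sets $z_i$ to zero, and by (G4) it decreases $\Phi$ by at least $\theta(k)^2$. Hence
$$\sum_i\sum_{k<k_i}\frac{4^k}{(k+1)^4}\le\frac m{64}.$$
Every term is at least $16/81$, which bounds the number of promotions. The last term for a promoted row $i$ is $w_i/(4k_i^4)$. This bounds first $k_i$ and then $\|w\|_1$, proving (a).

A retirement in (2.4) decreases $\Phi$ by more than $1/16$, so there are at most $T/4$ of them. By (a), Lemma 4 and (3), we have $\sum_{i,j}w_i|U_{ij}|\le m\kappa$. The weights never decrease, so at most $m\le T/4$ columns are retired in (2.6). The bound on $c$ follows from (G2) and (2.4).

After (2.5) we have $|z_i|\le3\theta(k_i)$, that is, $|\ell_i-o_i|\le3R/(k_i+1)^2$. By (G2), $|\ell_i-o_i|\le4R/(k_i+1)^2$ holds at all times. The offset changes once per level, so $|\ell_i|\le4R\sum_{k\ge0}(k+1)^{-2}<7R$. This proves (b).

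In (c), the bound on $z$ was just shown. The bounds on $U$ and $a$ follow from Lemma 4, (a), (3) and step (2.6). Finally, by Cauchy–Schwarz,
$$\|Sx\|^2\le\kappa\sum_iw_i\sum_{j\in A}|U_{ij}|x_j^2\le\kappa^2\|x\|^2.\qquad∎$$

**LEMMA 6** *If all rounds are good, step (3) solves the balancing problem.*

*Proof.* Let $n$ be the number of short columns that are active at the end, and let $W_*$ be the final weight matrix. Start with $X=W_*^{-1}$ and go through the rounds in order. For each round, add $VV^T$ to $X$, where $V$ consists of those of the $n$ columns that arrived in this round.

Just before this addition, $X\preceq W^{-1}+U_AU_A^T$, with the right side taken at the start of the round. Hence $X^{-1}\succeq W^{1/2}PW^{1/2}$. By (G3) and the identity
$$\det(X+VV^T)=\det X\cdot\det(I+V^TX^{-1}V),$$
the determinant grows by a factor of at least $1+1/4000$ per column.

Initially $\det X\ge4^{-m}$, by Lemma 5(a). At the end the trace of $X$ is at most $m+16Y^2T$. The inequality between arithmetic and geometric means gives
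$$n\ln(1+1/4000)\le m\ln4+m\ln(1+16Y^2R^2).$$
Since $R^2\ge K\ln(2Y)$, a sufficiently large $K$ ensures $n\le mR^2/4=T/4$.

At most $T/2$ columns are retired, so at least $T/4$ columns have $y_j=Y$. Therefore $\sum_j(1+c_j)y_j\ge YT/8$. The returned combination has maximum norm at most $56R/(YT)=56\gamma/(Rm)\le\gamma/m$. ∎

### 3.2 Exact rounds

**LEMMA 7** *The balancing problem can be solved deterministically with $T=O(m\ln(2/\gamma))$ calls and $O(mT^2)$ operations.*

*Proof.* Take $b=1$, $Z=\emptyset$, $C=-S^TP$, $\tilde v=v$, $\tilde z=z$, and any $\kappa$ satisfying (3). Then $Lh=(Ph,-S^TPh)$ and $\|Lh\|^2=h^TPh$. Choose the largest step length $y\le Y$ with $h^TPh\le\alpha^2$.

By (6) the potential increases by at most $\alpha^2$, so (G1) holds. Each $c_j$ changes by at most $\alpha$ and each $\ell_i$ by at most $2^{-k_i}\alpha$, so (G2) holds. A short column has $h^TPh=\alpha^2$, which gives (G3). Condition (G4) is trivial.

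The matrix $W^{-1}+U_AU_A^T$ undergoes $O(T)$ changes of rank one. Its inverse is maintained in $O(m^2)$ operations per change. The other work is $O(mT)$ per round. ∎

Lemmas 3 and 7 prove Theorem 2.

### 3.3 A sparse model

In the rest of Section 3 we assume that $m$ exceeds a sufficiently large absolute constant and that $\gamma\ge m^{-1/99}$. We choose
$$\kappa=m^{1/96},\qquad b=\lceil\kappa^5\rceil.$$
Then $R^2=O(\ln m)$, and (3) holds. The notation $\tilde O$ hides powers of $\ln m$. *With high probability* means with probability at least $1-m^{-5}$. We analyze the run only up to the first failure of such an event. We show by induction that the rounds up to that point are good, so Lemma 5 is available.

Let $\tau=\kappa^{-1}\ln^{-4}m$. We maintain a random matrix $\hat U$. Its entry $(i,j)$ is drawn when column $j$ arrives, and it is drawn again whenever row $i$ is promoted. With $\pi_{ij}=\min(1,w_i|U_{ij}|/\tau)$, the entry equals $U_{ij}/\pi_{ij}$ with probability $\pi_{ij}$ and is zero otherwise. Put $\hat S=W^{1/2}\hat U_A$.

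We use the matrix Freedman inequality [19, Corollary 1.3]. Let $X_1,X_2,\dots$ be $d_1\times d_2$ martingale differences of norm at most $\tau$. Suppose that the sums of the conditional expectations of $X_nX_n^T$ and of $X_n^TX_n$ always have norm at most $\sigma^2$. Then the probability that some partial sum has norm at least $x$ is at most
$$(d_1+d_2)\exp\left(-\frac{x^2/2}{\sigma^2+\tau x/3}\right).$$

**LEMMA 8** *With high probability, at the start of every round $\|\hat S-S\|\le1/2$ and $\hat S$ has $\tilde O(m\kappa^2)$ nonzero entries.*

*Proof.* Fix a level $k$. Let $E_k$ be the sum of the matrices $2^k(\hat U_{ij}-U_{ij})e_ie_j^T$ over all draws made so far at level $k$. These are martingale differences of norm at most $\tau$. Each position is drawn at most once at this level, and its contribution has conditional variance at most $\tau|U_{ij}|$.

Both variance matrices are diagonal. By Lemma 5(c), their entries are at most $\tau\kappa=\ln^{-4}m$. Let $k^*=O(\ln m)$ bound the levels. Freedman's inequality gives $\|E_k\|\le1/(2k^*+2)$ for all $k\le k^*$ and at all times, except with probability $\exp(-\Omega(\ln^2m))$.

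The matrix $\hat S-S$ is the sum over $k$ of $E_k$, restricted to the rows now at level $k$ and to the active columns. Restriction does not increase the norm, so the first claim follows.

The conditional probabilities of all draws sum to at most $2\|w\|_1\kappa/\tau$, where $w$ is the final weight vector. This is at most a fixed bound $\Lambda=\tilde O(m\kappa^2)$ with $\Lambda\ge m$. The number $n$ of nonzero draws thus satisfies $\mathbb E\,2^n\le e^\Lambda$. By Markov's inequality, $n\le3\Lambda$ with high probability. ∎

Define matrices of order $m+T$ by
$$J=\begin{pmatrix}I&-\hat S\\ \hat S^T&I\end{pmatrix},\qquad Q=J^{-1}.$$
Their indices are the rows and the columns of $U$. We identify $h\in\mathbb R^m$ with $(h,0)$. With $\hat P=(I+\hat S\hat S^T)^{-1}$, direct calculation gives
$$\|Q\|\le1,\qquad Qh=(\hat Ph,-\hat S^T\hat Ph),\qquad (Qh)^T(Qh')=h^T\hat Ph'=h^TQh'. \tag{7}$$

In step (2.1) we take $C=-\hat S^T\hat P$, the lower left block of $Q$. Then $Lh=Qh+((S-\hat S)Ch,0)$. Lemma 8 also gives $I+SS^T\preceq2(I+\hat S\hat S^T)$. Hence
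$$\|Lh\|\le\tfrac32\|Qh\|,\qquad P\succeq\tfrac12\hat P. \tag{8}$$

We never form $Q$. We have $Q=J^T(JJ^T)^{-1}$ and $I\preceq JJ^T\preceq3\kappa^2I$. A Neumann series with $O(\kappa^2\ln m)$ terms therefore gives a fixed linear map within $m^{-10}$ of $Q$, whose lower left block also vanishes outside $A$. A product with this map or its transpose costs $\tilde O(m\kappa^4)$ operations.

All vectors to which we apply the map have norm at most $m^3$. The truncation thus causes errors of at most $m^{-7}$ per product. The estimates below have room for these errors, and we suppress them.

### 3.4 Estimating the loads and the gradient

**LEMMA 9** *With high probability, $\tilde O(m\kappa^4)$ operations suffice to compute $\tilde v$ in step (2.1) with $\|\tilde v-v\|_\infty\le\alpha^2/\kappa$, and to compute $\tilde z$ in step (2.5) satisfying (G4).*

*Proof.* Let $n=\lceil K''R^2\kappa^4\rceil$ for a large constant $K''$, and let $u_i=\sum_j|U_{ij}|\le\kappa$. Form a random matrix $U'$ as follows. For every nonzero row $i$, draw $nw_i$ independent indices $j$ with probabilities $|U_{ij}|/u_i$. Each draw adds $\mathrm{sgn}(U_{ij})u_i/(nw_i)$ to $U'_{ij}$. With stored prefix sums of the rows, this takes $\tilde O(m\kappa^4)$ operations.

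For a fixed vector $\zeta$, the coordinates of $W^{1/2}(U'-U)\zeta$ are independent and have mean zero. Coordinate $i$ has variance at most
$$\frac\kappa n\sum_j|U_{ij}|\zeta_j^2. \tag{9}$$
Put $z'=W^{1/2}(U'(\mathbf 1+c)-o)$. By (9), each coordinate of $z'-z$ has variance $O(\kappa^2/n)$. This also holds for the state in step (2.5).

For step (2.1), take an independent copy $U''$ and put $v'=z'+C^T(U''^TW^{1/2}z'+c)$. With $\zeta=Ce_i$, we obtain from (5)
$$v'_i-v_i=(e_i+S\zeta)^T(z'-z)+z'^TW^{1/2}(U''-U)\zeta.$$
By (8), $\|e_i+S\zeta\|\le3/2$, so the first term has second moment $O(\kappa^2/n)$. The vector $\zeta$ is supported on $A$ and has norm at most one. Also $\mathbb E\,(z'_l)^2\le10R^2w_l$ by Lemma 5(c). Conditioning on $z'$ and using (9), the second term has second moment at most
$$\frac{10R^2\kappa}n\sum_{j\in A}\zeta_j^2\sum_lw_l|U_{lj}|\le\frac{10R^2\kappa^2}n.$$

By Chebyshev's inequality, each coordinate of $z'$ and of $v'$ has the required accuracy with probability at least $3/4$. Take coordinatewise medians of $O(\ln m)$ independent copies. ∎

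### 3.5 Blocking coordinates

**LEMMA 10** *Let $X$ have order $m+T$ and norm at most one, and let $\delta\in(0,1)$. With $\tilde O(\delta^{-2})$ products with $X$ and $X^T$, and $\tilde O(m\delta^{-2})$ further operations, we can find a set $\mathcal E$ of positions with $\tilde O(\delta^{-2})$ members in each row and column. With high probability, $\mathcal E$ contains every $(j,i)$ with $|X_{ji}|\ge\delta$.*

*Proof.* Write indices with $d=\lceil\log_2(m+T)\rceil$ bits, and let $\pi=\delta^2/(8d)$. In one trial, choose a vector $\xi$ with independent entries. Each entry is a random sign with probability $\pi$ and is zero otherwise. Let $\xi^l$ be the restriction of $\xi$ to the indices whose $l$-th bit is one. Row $j$ nominates the index whose $l$-th bit is one exactly when $|(X\xi^l)_j|\ge\delta/2$.

Suppose that $|X_{ji}|\ge\delta$, and condition on $\xi_i\ne0$. The contribution of the other entries to $(X\xi^l)_j$ has mean zero and variance at most $\pi$. Its absolute value reaches $\delta/2$ with probability at most $1/(2d)$. So row $j$ nominates $i$ with overall probability at least $\pi/2$.

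Run $O(\pi^{-1}\ln m)$ trials for $X$ and for $X^T$. Keep the positions nominated from both sides. ∎

Call an arrival, a retirement or a promotion a *change*. We divide the run into *epochs*. A new epoch starts with the first round, and also before any round at which more than $\kappa^{65}$ changes have occurred in the current epoch. Let $Q_0$ be the value of $Q$ at the start of the epoch. At that moment we apply Lemma 10 to $Q_0$ with $\delta=\kappa^{-8}$, obtaining $\mathcal E$.

We also use the Johnson–Lindenstrauss lemma [1]. A suitably scaled random sign matrix $\Pi$ with $O(\ln m)$ rows satisfies $\|x\|\le\|\Pi x\|\le2\|x\|$ for $O(m)$ fixed vectors $x$, with high probability. At the start of each round we draw a new $\Pi$ and compute the set of *stale* rows
$$Z_0=\{i\le m:\ \|\Pi(Q-Q_0)e_i\|>\kappa^{-8}\}.$$
This takes $O(\ln m)$ products with $Q^T$ and $Q_0^T$.

Call an entry of $U$ *large* if its absolute value exceeds $\kappa^{-13}$. For a row $i$, define
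$$F_1(i)=\{i\}\cup\{j:(j,i)\in\mathcal E\},$$
$$F(i)=F_1(i)\cup\{\text{rows with a large entry in some column belonging to }F_1(i)\}.$$
Extend $F_1$ and $F$ to sets by taking unions. The *core* of the answer $a_s$ is
$$H_s=\{i:\ Y|(a_s)_i|>\kappa^{-13}\}.$$
For the $s$-th query of the round we choose
$$Z=Z_0\cup\{i:\ F(i)\cap F(H_r)\ne\emptyset\text{ for some }r<s\}.$$

**LEMMA 11** *With high probability, the sets $F(H_1),\dots,F(H_b)$ are pairwise disjoint, and every vector $h'$ supported on $H_s$ with $\|h'\|_1\le\kappa$ satisfies*
$$|(Qh')_j|\le2\kappa^{-7}\qquad\text{for all }j\notin F_1(H_s). \tag{10}$$
*The set $Z$ can be updated in $O(m)$ operations per call.*

*Proof.* Each change alters one row or one column of $\hat S$. Hence $Q-Q_0$ has rank at most $2\kappa^{65}$. Its norm is at most $2$, so its squared Frobenius norm is at most $8\kappa^{65}$. Each $i\in Z_0$ has $\|(Q-Q_0)e_i\|>\kappa^{-8}/2$. It follows that $|Z_0|\le32\kappa^{81}$.

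By Lemma 5(c), each core has at most $\kappa^{14}$ members. Each row or column of $U$ has at most $\kappa^{14}$ large entries. The set $\mathcal E$ has $\tilde O(\kappa^{16})$ members in each row and column. Thus every $F(i)$ has $O(\kappa^{31})$ members, and every index lies in $O(\kappa^{31})$ of these sets.

One answer therefore adds $O(\kappa^{14+31+31})=O(\kappa^{76})$ rows to $Z$. With adjacency lists they are found in $O(\kappa^{76})=O(m)$ operations. Throughout the round,
$$|Z|=O(\kappa^{81}),\qquad\text{so}\qquad |Z|\le\kappa^{82}=m\kappa^{-14}.$$
Lemma 4 now gives $Y\sum_{i\in Z}|(a_s)_i|\le4Y\kappa^{-14}\le\kappa^{-13}$. Hence $H_s\cap Z=\emptyset$, which proves disjointness.

Finally, let $i\in H_s$ and $j\notin F_1(i)$. Then $|(Q_0)_{ji}|<\kappa^{-8}$, and $\|(Q-Q_0)e_i\|\le\kappa^{-8}$ because $i\notin Z_0$. Thus $|Q_{ji}|\le2\kappa^{-8}$, and (10) follows. ∎

### 3.6 Choice of the step lengths

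After all $b$ answers have arrived, we draw another matrix $\Pi$ and compute $\Pi Q$. Let $h_s^0$ be the restriction of $YW^{1/2}a_s$ to $H_s$. We choose
$$y_s=Y\min\bigl(1,\ \alpha/\|\Pi Qh_s^0\|\bigr),$$
with $y_s=Y$ if the denominator is zero.

**LEMMA 12** *With high probability the round is good.*

*Proof.* Write $h_s=h_s'+h_s''$, where $h_s'$ is the restriction of $h_s$ to $H_s$. By the choice of $y_s$, we have $\|Qh_s'\|\le\alpha$. For a short column we also have $\|Qh_s'\|\ge\alpha/2$. Lemma 5(c) gives
$$\|h_s\|_1\le\kappa,\qquad\|h_s''\|^2\le\kappa^{-13}\,Yw^T|a_s|\le\kappa^{-12}.$$

For $r\ne s$, the core $H_r$ avoids $F_1(H_s)$. By (7) and (10), $|(Qh_r')^T(Qh_s')|\le2\kappa^{-6}$. Including the vectors $h_s''$ changes each inner product by $O(\kappa^{-6})$. Since $b\kappa^{-6}=O(1/\kappa)$, we obtain
$$\Bigl\|\,\bigl(h_r^T\hat Ph_s\bigr)_{r,s}-\mathrm{diag}\bigl(\|Qh_s'\|^2\bigr)\Bigr\|=O(1/\kappa). \tag{11}$$

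*Condition (G1).* We have $\tilde v^Th_s\le0$, so Lemma 9 gives $v^Th_s\le\alpha^2$. By (6), (8) and (11), the potential increases by at most
$$2b\alpha^2+\tfrac94\,b\,(\alpha^2+O(1/\kappa))\le b/64.$$

*Condition (G2) for the corrections.* A column $j$ belongs to at most one set $F(H_s)$. The corresponding $h_s'$ changes $c_j$ by at most $\alpha$. By (10), every other $h_s'$ changes it by at most $2\kappa^{-7}$. Each $h_s''$ changes it by at most $\kappa^{-6}$. The total is $\alpha+O(1/\kappa)\le1/4$.

*Condition (G2) for the loads.* The change of $\ell$ is $\sum_sW^{-1/2}(h_s+SCh_s)$. Fix a row $i$. By (8), the vectors $h_s''$ together contribute $O(1/\kappa)$. The row belongs to at most one set $F(H_s)$, and the corresponding $h_s'$ contributes at most $\frac32\alpha\,2^{-k_i}$.

For every other $s$ we have $(h_s')_i=0$, and the contribution of $h_s'$ is $\sum_jU_{ij}(Ch_s')_j$. If $U_{ij}$ is large, then $j\notin F_1(H_s)$, because $i\notin F(H_s)$. By (10), the large entries contribute at most $\kappa\cdot2\kappa^{-7}$. The remaining entries of the row have Euclidean norm at most $(\kappa\cdot\kappa^{-13})^{1/2}=\kappa^{-6}$, and $\|Ch_s'\|\le\alpha$.

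Summing over $s$, the load changes by at most $2^{-k_i}+O(1/\kappa)$. This is at most $R/(k_i+1)^2$, since $k_i=O(\ln m)$.

*Conditions (G3) and (G4).* By (8) and (11), the matrix in (G3) has least eigenvalue at least $\alpha^2/8-O(1/\kappa)\ge1/4000$. Condition (G4) is part of Lemma 9. ∎

## 4 Analysis of the algorithm

### 4.1 Moderate accuracy

**THEOREM 13** *For $m^{-1/99}\le\gamma<1$, the balancing problem can be solved without error using $O(m\ln(2/\gamma))$ calls and $O(m^2\ln(2/\gamma))$ operations in expectation.*

*Proof.* For bounded $m$ use Lemma 7. Otherwise use the choices of Sections 3.3–3.6.

In Lemmas 9 and 10, and for each matrix $\Pi$, the random choices are made after the object being estimated is fixed. The proof of Lemma 8 allows adaptively chosen columns. The probability bounds therefore hold against an adaptive oracle. There are $O(T)$ events, so with probability at least $1/2$ none fails. Then all rounds are good, and Lemma 6 applies.

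The work in such a run is as follows.

- *Calls.* Each call takes $O(m)$ operations. This covers forming $\omega$, updating $\psi$ and $Z$, evaluating $\Pi Qh_s^0$, and appending the column with its prefix sums, weighted norm, large entries and sampled entries.
- *Promotions.* Each of the at most $m$ promotions takes $O(T)$ operations. This covers computing $\ell_i$, updating the weighted column norms, and redrawing the row.
- *Rounds.* Each of the $T/b$ rounds takes a further $\tilde O(m\kappa^4)$ operations for $\tilde v$, $\tilde z$, $Z_0$, $\Pi Q$, the update of $c$ and the retirement tests. This is $O(mb)$.
- *Epochs.* There are $O(T)$ changes and hence $\tilde O(\kappa^{31})$ epochs. Each takes $\tilde O(\kappa^{16}\cdot m\kappa^4)$ operations. The total is $\tilde O(m\kappa^{51})=O(m^2)$.

Altogether this is $O(mT)$ operations. We abandon a run that exceeds this budget. At the end of a run we check the coefficients and the norm of the combination exactly, in $O(mT)$ operations. If the run was abandoned or the check fails, we start again. The expected number of runs is at most two. ∎

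### 4.2 Higher accuracy

We now return to the unscaled answers of (2). For small $\gamma$ we use Theorem 13 to compute long steps for a multiplicative weights method. For $a\in\mathbb R^m$ write $a^\pm=(a,-a)$. For $\nu=(\nu^1,\nu^2)\in\mathbb R^{2m}$ write $\nu^\circ=\nu^1-\nu^2$, so that $\nu^Ta^\pm=(\nu^\circ)^Ta$.

**LEMMA 14** *Let $\beta=(2m)^{-1/99}$ and $d\in\mathbb R^m$. With $O(m\ln(2m))$ calls and $O(m^2\ln(2m))$ operations in expectation, we can find a convex combination $\bar a$ of answers such that*
$$d^T\bar a+\|\bar a\|_\infty\le12\beta.$$

*Proof.* We simulate a balancing oracle in dimension $2m$. Given a query $(v',\omega')$, let $\nu_0,\nu_+,\nu_-$ be probability vectors proportional to $\omega'$ and to the positive and negative parts of $v'$. If one of these parts is zero, choose the corresponding probability vector arbitrarily.

Query the original oracle with $v=d+\nu_+^\circ$ and with $\omega$ equal to the sum of the two halves of $\nu_0+\nu_++\nu_-$. The answer $a$ satisfies $\nu^T|a^\pm|\le3$ for each of the three probability vectors $\nu$. Thus $\sigma=-\nu_+^Ta^\pm$ satisfies $|\sigma|\le3$, and $v^Ta\le0$ gives $d^Ta\le\sigma$. Return
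$$a'=\tfrac1{12}\bigl(a^\pm+\sigma\mathbf 1+6\chi\bigr),$$
where $\chi$ is the indicator vector of $\{i:v_i'<0\}$.

If $v'$ has a positive entry, then $\nu_+^Ta'=0$. If it has a negative entry, then $\nu_-^Ta'\ge0$. Hence $v'^Ta'\le0$. Also $\nu_0^T|a'|\le1$, so the simulated answer satisfies (2).

Apply Theorem 13 to this oracle with accuracy $\beta$. Since $12a'\ge a^\pm+(d^Ta)\mathbf 1$, the same coefficients applied to the vectors $a$ give the claim. ∎

*Proof of Theorem 1.* By Lemma 3 it suffices to solve the balancing problem with $m=2M$ and $\gamma=\epsilon/15$. If $\gamma\ge m^{-1/99}$, apply Theorem 13.

Otherwise put $\beta'=12\beta$ and $\mu=2\gamma/(3\beta')\le1$. Maintain $2m$ weights, all initially one. In step $r$, let $\xi$ be the normalized weight vector, and apply Lemma 14 with $d=\xi^\circ/\mu$. The resulting combination $\bar a_r$, with $n_r=\|\bar a_r\|_\infty$, satisfies
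$$\xi^T\bar a_r^\pm\le\mu(\beta'-n_r).$$
Put $\eta_r=\mu/(2(\beta'+n_r))$, and multiply the $i$-th weight by $1+\eta_r(\bar a_r^\pm)_i$. Note that $\eta_rn_r\le\mu/2\le1/2$.

Compare one weight with the sum of all weights, using $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$. For every $i$ this gives
$$\begin{aligned}
\sum_r\eta_r(\bar a_r^\pm)_i&\le\ln(2m)+\sum_r\bigl(\eta_r\mu(\beta'-n_r)+\eta_r^2n_r^2\bigr)\\
&\le\ln(2m)+\sum_r\eta_r\mu(\beta'-n_r/2)\\
&=\ln(2m)+\sum_r(\gamma\eta_r-\mu^2/4).
\end{aligned}$$
After $\lceil4\mu^{-2}\ln(2m)\rceil$ steps, the right side is at most $\gamma\sum_r\eta_r$. The combination of the $\bar a_r$ with coefficients proportional to $\eta_r$ then has maximum norm at most $\gamma$.

The expected number of calls is
$$O\bigl(\mu^{-2}m\ln^2(2m)\bigr)=O\bigl(m^{1-2/99}\ln^2(2m)\,\gamma^{-2}\bigr)=O(M^{0.98}\epsilon^{-2}).$$
The expected number of operations is at most $O(m)$ times this bound. ∎

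### 4.3 A lower bound

An elementary adversary shows that the first term in Theorem 1 is needed.

**LEMMA 15** *For $M\ge2$ there are a feasible instance and an adaptive feasibility oracle, with tolerance $t=0$, that have the following property. For any queries, if the convex hull of the first $n$ answers contains a solution of $(MPC_\epsilon)$, then*
$$n\ge(M-1)\ln\bigl(\tfrac34(1+1/\epsilon)\bigr)=\Omega(M\ln(2/\epsilon)).$$

*Proof.* Let $B=[0,4M]^M$, $f(x)=x$ and $g(x)=\mathbf 1$. The oracle keeps a vector $l$, initially $\mathbf 1/(4M)$. Normalize the query so that $\mathbf 1^Tp=1$, replacing $p=0$ by the uniform vector. The oracle chooses $i$ minimizing $p_i-l_i$, sets $l_i:=\max(l_i,p_i)$, and returns $e_i/l_i$. This point lies in $B$ and has cost at most one.

Since $p_i-l_i\le(1-\mathbf 1^Tl)/M$ before the update, after $n$ calls we have
$$1-\mathbf 1^Tl\ge\tfrac34(1-1/M)^n.$$
The vector $l$ only increases, so all answers, and hence all their convex combinations, satisfy $l^Tx\ge1$. If such a combination has $x\le(1+\epsilon)\mathbf 1$, then $1-\mathbf 1^Tl\le\epsilon/(1+\epsilon)$. The claim follows from $-\ln(1-1/M)\le1/(M-1)$. ∎

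## 5 Concluding remarks

For $\epsilon\ge M^{-1/100}$, the optimal number of calls to a feasibility oracle is compatible with linear amortized overhead. For smaller $\epsilon$, Theorem 1 keeps linear overhead but does not reach that number of calls, while Theorem 2 reaches it with larger overhead. We do not know whether both can be achieved in the whole range $\epsilon\ge M^{-1/2}$. The lower bound is proved for feasibility oracles only, and not for solvers that optimize.

The improvement is asymptotic. The constants are large, and the exponents have not been optimized. Unlike the method of [12], the algorithm of Theorem 1 is randomized and stores a matrix with $O(M^2\ln(2M))$ entries.

## References

[1] Achlioptas, D. (2003). Database-friendly random projections: Johnson–Lindenstrauss with binary coins, *Journal of Computer and System Sciences*, 66: 671–687.

[2] Arora, S., Hazan, E., and Kale, S. (2012). The multiplicative weights update method: a meta-algorithm and applications, *Theory of Computing*, 8: 121–164.

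[3] Atkinson, D.S. and Vaidya, P.M. (1995). A cutting plane algorithm for convex programming that uses analytic centers, *Mathematical Programming*, 69: 1–43.

[4] van den Brand, J., Lee, Y.T., Sidford, A., and Song, Z. (2020). Solving tall dense linear programs in nearly linear time, *Proceedings of STOC 2020*.

[5] Cesa-Bianchi, N., Conconi, A., and Gentile, C. (2005). A second-order perceptron algorithm, *SIAM Journal on Computing*, 34: 640–668.

[6] Christiano, P., Kelner, J.A., Mądry, A., Spielman, D.A., and Teng, S.-H. (2011). Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs, *Proceedings of STOC 2011*.

[7] Cormode, G. and Muthukrishnan, S. (2005). What's hot and what's not: tracking most frequent items dynamically, *ACM Transactions on Database Systems*, 30: 249–278.

[8] Diakonikolas, J. and Kornowski, G. (2026). Nearly-tight oracle complexity of packing and covering linear programs, arXiv:2611.30805.

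[9] Diedrich, F. and Jansen, K. (2007). Faster and simpler approximation algorithms for mixed packing and covering problems, *Theoretical Computer Science*, 377: 181–204.

[10] Grigoriadis, M.D. and Khachiyan, L.G. (1996). Coordination complexity of parallel price-directive decomposition, *Mathematics of Operations Research*, 21: 321–340.

[11] Grigoriadis, M.D., Khachiyan, L.G., Porkolab, L., and Villavicencio, J. (2001). Approximate max-min resource sharing for structured concave optimization, *SIAM Journal on Optimization*, 11: 1081–1091.

[12] Jansen, K. (2004). Approximation algorithms for mixed fractional packing and covering problems, *Proceedings of the 3rd IFIP International Conference on Theoretical Computer Science*.

[13] Jiang, H., Lee, Y.T., Song, Z., and Wong, S.C. (2020). An improved cutting plane method for convex optimization, convex-concave games, and its applications, *Proceedings of STOC 2020*, 944–953.

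[14] Khandekar, R. (2004). Lagrangian relaxation based algorithms for convex programming problems, PhD thesis, Indian Institute of Technology Delhi.

[15] Kolmogorov, V. (2026). Multiplicative weights for mixed block constraints and maximum multicommodity flow, arXiv:2611.01920.

[16] Koufogiannakis, C. and Young, N.E. (2014). A nearly linear-time PTAS for explicit fractional packing and covering linear programs, *Algorithmica*, 70: 648–674.

[17] Obozov, M. and Gasnikov, A. (2026). Optimal oracle complexity across all dimensions with quadratic work per iteration, arXiv:2612.37288.

[18] Plotkin, S.A., Shmoys, D.B., and Tardos, É. (1995). Fast approximation algorithms for fractional packing and covering problems, *Mathematics of Operations Research*, 20: 257–301.

[19] Tropp, J.A. (2011). Freedman's inequality for matrix martingales, *Electronic Communications in Probability*, 16: 262–270.

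[20] Vaidya, P.M. (1996). A new algorithm for minimizing convex functions over convex sets, *Mathematical Programming*, 73: 291–341.

[21] Young, N.E. (2001). Sequential and parallel algorithms for mixed packing and covering, *Proceedings of FOCS 2001*, 538–546.
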